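\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mG}{\mathsf{G}}
\newcommand{\indi}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\Hel}{D_{\mathrm{H}}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Layering can exponentially increase the cost of\\ tensor-train importance sampling for rare events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the layered construction in the deep importance sampling method of Cui, Dolgov and Scheichl can cost exponentially more than a single squared tensor train. The prior and the reference density are uniform on $[0,1]^d$. For any fixed first tempering parameter $\beta_1$, and a first smoothing parameter at most one, we construct an \emph{a posteriori} rare event of any probability $R\ge e^{-cd}$ for which the square roots of the optimal importance density and of all intermediate densities have tensor-train rank two. If the first layer is exact, apart from a defensive term of weight at most one half, then every second layer of rank at most $e^{cd}$ leaves a relative second moment of at least $c/R$, the order attained by plain Monte Carlo. The same bound holds for $o(\sqrt{d/\log d})$ further layers of arbitrary rank with piecewise polynomial cores of polynomial size. In that case, for $\beta_1\le1/2$, the first layer may also be a piecewise linear interpolant. The cause is that the inverse Rosenblatt transport of a Markov chain can be chaotic.

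We then allow every layer to be any approximation within Hellinger distance $\eps$. If the square roots of the intermediate densities have rank $r$, layers of rank $(6d/\eps)^{2r}$ always suffice. For large $r\le d$ and $\eps\le r^{-6}$, an \emph{a priori} example with a geometric smoothing schedule requires rank $\eps^{-r/80}$. When also $\eps\le 1/d$, the worst-case rank needed to follow the intermediate densities is therefore $\eps^{-\Theta(r)}$.
\end{abstract}

\section{Introduction}

Risk assessment for a physical or engineering system often reduces to computing a small failure probability, under either a prior or a posterior distribution of the uncertain inputs. Importance sampling is effective for this task when a tractable density close to the optimal importance density is available. Finding such a density in high dimensions is the main difficulty.

The deep importance sampling method of Cui, Dolgov and Scheichl \cite{CDS} builds one from the inverse Rosenblatt transports (IRTs) of squared tensor trains (TTs) \cite{CD,DAFS}. It moves along a sequence of intermediate densities, obtained by tempering the likelihood and smoothing the failure indicator. Each of them is pulled back by the transport constructed so far, and only then approximated in TT format. The pullback is expected to be simpler than the target, and the experiments in \cite{CDS,Tyagi} support this expectation. The error analysis bounds the variance in terms of the TT approximation error, but does not say which ranks the pullbacks need. The weakest complexity guarantee one could hope to add is that layering does little harm: if every intermediate density has low rank in the original coordinates, then the layers should have moderate rank too.

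We show that no such guarantee holds, and we determine how much harm is possible. Our first example has the layout of the lattice experiment in \cite[Section 5.2]{CDS}: the likelihood couples neighbouring sites, and failure is decided at the last site. One layer of rank two gives arbitrarily small variance. However, the IRT of the first intermediate density iterates a random expanding interval map, which breaks the failure set into exponentially thin pieces. Consider a fixed first tempering parameter, a first smoothing parameter at most one, and a failure probability of at least $e^{-cd}$. After an exact first layer, a second layer needs rank exponential in $d$ to improve on plain Monte Carlo by more than a constant factor. A bounded number of further piecewise polynomial layers needs exponentially many basis functions, whatever their ranks (Theorem~\ref{thm:chaos}). These bounds apply to all choices of the later layers, so a better cross algorithm cannot remove them.

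That example can be repaired by deliberately rounding the first layer. Rounding works in general, at a price: intermediate densities whose square roots have rank $r$ can be followed to Hellinger accuracy $\eps$ by layers of rank $(6d/\eps)^{2r}$ (Theorem~\ref{thm:upper}). Our second example shows that the exponent must be proportional to $r$. For large $r\le d$ and $\eps\le r^{-6}$, every construction that follows a geometric smoothing schedule through a fixed range to accuracy $\eps$ contains a layer of rank at least $\eps^{-r/80}$ (Theorem~\ref{thm:robust}). Both examples are constructed for the purpose and involve large constants. They limit what can be proved about the method, and do not contradict the reported experiments.

Section~\ref{sec:background} recalls the method and discusses earlier work. Section~\ref{sec:ranks} develops the tools for the lower bounds and proves the upper bound. Sections~\ref{sec:ex1} and~\ref{sec:ex2} treat the two examples. Two estimates of oscillatory integrals are proved in the Appendix.

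\section{Background}\label{sec:background}

Let the prior and the reference density $\lambda$ be uniform on $[0,1]^d$. Given a response function $h$ and a threshold $h_*$, the failure function is $f=\indi\{h\ge h_*\}$. Given also a likelihood $\mathcal L$, with $\mathcal L=1$ in the \emph{a priori} case, the optimal importance density for $\int f\mathcal L$ is $p^*\propto f\mathcal L$. This integral is the numerator of the ratio estimator of \cite{CDS}. With $N$ independent samples from a positive density $\bar p$, its estimator has relative mean square error $N^{-1}\var_{\bar p}(p^*/\bar p)$. We call
\begin{equation}\label{eq:moment}
1+\var_{\bar p}(p^*/\bar p)=\int \frac{p^*(x)^2}{\bar p(x)}\dd x
\end{equation}
the relative second moment. If $\bar p$ is the posterior and the failure probability is $R$, then \eqref{eq:moment} equals $1/R$. The Hellinger distance $\Hel(p,q)=2^{-1/2}\|\sqrt p-\sqrt q\|_2$ satisfies $\|p-q\|_1\le3\Hel(p,q)$.

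A function $g$ has TT rank at most $r$ if
\[
g(x)=\mG_1(x_1)\cdots\mG_d(x_d),
\]
with square-integrable matrix-valued cores of size $r_{k-1}\times r_k$, where $r_0=r_d=1$ and all $r_k\le r$. We write $x_{<k}$, $x_{\le k}$ and $x_{>k}$ for blocks of coordinates, and use the same subscripts for marginal densities and products of cores. The Rosenblatt transport $\mathcal F_p$ of a positive density $p$ has $k$th component $\int_0^{x_k}p(t\mid x_{<k})\dd t$. Its inverse $\mathcal Q_p$, the IRT, pushes $\lambda$ forward to $p$.

For increasing tempering parameters $\beta_\ell$ and smoothing parameters $\gamma_\ell$, the intermediate densities of \cite[Section 4]{CDS} are
\begin{equation}\label{eq:bridge}
\varphi^{(\ell)}\propto f_{\gamma_\ell}\,\mathcal L^{\beta_\ell},\qquad
f_\gamma=[1+\exp\{\gamma(h_*-h)\}]^{-1},\qquad \ell=1,\dots,L.
\end{equation}
Start with $\mathcal T^{(0)}=\mathrm{id}$. In step $\ell$, the algorithm of \cite[Section 3.3]{CDS} approximates the square root of the pullback of $\varphi^{(\ell)}$ under $\mathcal T^{(\ell-1)}$ by a TT $g^{(\ell)}$. It then sets
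\[
p^{(\ell)}\propto \{g^{(\ell)}\}^2+\tau^{(\ell)},\qquad
\mathcal T^{(\ell)}=\mathcal T^{(\ell-1)}\circ\mathcal Q_{p^{(\ell)}},
\]
where $\tau^{(\ell)}$ is a small defensive constant. The pushforward of $\lambda$ under $\mathcal T^{(\ell)}$ has density
\begin{equation}\label{eq:density}
\bar p^{(\ell)}=\prod_{j=1}^{\ell}p^{(j)}\circ\{\mathcal T^{(j-1)}\}^{-1},
\end{equation}
and $\bar p=\bar p^{(L)}$ is the importance density. Since $\mathcal T^{(\ell)}$ is triangular and increasing, it is the IRT of $\bar p^{(\ell)}$. A layer of rank $r$ with $n$ basis functions per coordinate has $\mathcal O(dnr^2)$ parameters.

The existing theory of this construction mostly gives upper bounds. Cui and Dolgov \cite{CD} control the accumulation of layer errors. Cui, Dolgov and Zahm \cite{CDZ} prove convergence under the hypothesis that each layer reduces the Hellinger error by a fixed factor. Rank bounds for a single TT are given in \cite{GH,RDGS}, and transports are used as preconditioners for TT approximation in \cite{EGM}. It is well known that rank depends on the coordinates; see \cite{TT} for a recent account. The question here is whether the coordinates that the algorithm itself generates can be bad ones.

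The closest observation we know is due to Spantini, Bigoni and Marzouk \cite{SBM}: the Rosenblatt transport inherits sparsity from Markov structure, while its inverse tends to be denser. In reinforcement learning, Parmas et al.\ \cite{Parmas} found numerically that simulating a Markov chain with fixed random numbers can be chaotic, which ruins pathwise gradient estimators. Neither work bounds ranks or the variance of importance weights. We are not aware of an earlier lower bound showing that the layers can need much higher rank than the densities they follow.

\section{Ranks of the layers}\label{sec:ranks}

\subsection{Problem setup}

To make the lower bounds independent of the approximation algorithm, we constrain only the format of each layer.

\begin{definition}\label{def:layer}
A \emph{layer of rank $r$} is an everywhere positive probability density $p\propto g^2+\tau$, where $\tau\ge0$ and $g$ has TT rank at most $r$. It is \emph{piecewise polynomial of size $n$} if each core is a polynomial of degree less than $n$ on each interval of some partition of $[0,1]$ into at most $n$ intervals. It is \emph{polynomial of size $n$} if a single interval suffices.
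\end{definition}

This includes all layers of \cite{CDS}, where $\tau>0$. In the upper bound we take $\tau=0$ and put the defensive term into each conditional density instead.

Both examples are built from the sign function $s(t)=1$ for $t<1/2$ and $s(t)=-1$ for $t\ge1/2$. For $0<a<1$, let $\kappa_a$ be the density equal to $2a$ on $[0,1/2)$ and to $2(1-a)$ on $[1/2,1]$. Its quantile function is
\begin{equation}\label{eq:Y}
Y(u,a)=\frac{u}{2a}\quad(u<a),\qquad Y(u,a)=1-\frac{1-u}{2(1-a)}\quad(u\ge a).
\end{equation}

\subsection{From small layers to small correlations}

Fix $k$ and split a point as $u=(\omega,\xi)$, with $\omega=u_{\le k}$ and $\xi=u_{>k}$. Let $\nu$ be a probability measure for $\omega$. For a kernel $\Psi(\omega,\xi)$ with $|\Psi|\le1$, let $\|\Psi\|$ be the norm of its integral operator from $L^2(\mathrm d\xi)$ to $L^2(\nu)$. Bounding the norm of the Gram operator by its Hilbert--Schmidt norm gives
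\begin{equation}\label{eq:gram}
\|\Psi\|^4\le\iint\Big|\int\Psi(\omega,\xi)\Psi(\omega',\xi)\dd\xi\Big|\,\nu(\mathrm d\omega)\,\nu(\mathrm d\omega').
\end{equation}

The first lemma adapts the discrepancy method of communication complexity \cite{LS}. It works with $g^2$ rather than $g$. Thus it also covers layers in which $g$ changes sign and only $|g|$ is close to the square root of the target.

\begin{lemma}\label{lem:rank}
Let $p$ be a layer of rank $r$ and let $\Lambda\ge1$. There is a set $\mathcal C\subseteq[0,1]^{d-k}$, whose complement has volume at most $1/\Lambda$, such that for all $\nu$ and $\Psi$,
\[
\Big|\int\!\!\int_{\mathcal C}\Psi(\omega,\xi)\,p(\xi\mid\omega)\dd\xi\,\nu(\mathrm d\omega)\Big|\le(r+1)^{3/2}\Lambda^{1/2}\|\Psi\|.
\]
\end{lemma}

\begin{proof}
Write $g(\omega,\xi)=\sum_{i\le r}c_i(\omega)b_i(\xi)$ with orthonormal functions $b_i$. By the Cauchy--Schwarz inequality,
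\[
p(\xi\mid\omega)=\frac{g(\omega,\xi)^2+\tau}{\sum_ic_i(\omega)^2+\tau}\le1+\sum_ib_i(\xi)^2 .
\]
The right side has integral $r+1$. Let $\mathcal C$ be the set where it is at most $(r+1)\Lambda$. The kernel $p(\xi\mid\omega)\indi_{\mathcal C}(\xi)$ has rank at most $(r+1)^2$ and squared Hilbert--Schmidt norm at most $(r+1)\Lambda$. Its nuclear norm is therefore at most $(r+1)^{3/2}\Lambda^{1/2}$, and the claim follows by duality.
\end{proof}

For several layers we count oscillations along a line, as Telgarsky \cite{Tel} does for neural networks. Suppose $\psi:[0,1]\to[-1,1]$ has mean zero on each interval of a partition of mesh at most $\delta$. Suppose also that $0\le\rho\le\Lambda$, and that each set $\{\rho>t\}$ is, up to a null set, a union of at most $P$ intervals. The integral of $\psi$ over any interval is at most $2\delta$ in absolute value, so writing $\rho=\int_0^\Lambda\indi\{\rho>t\}\dd t$ gives
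\begin{equation}\label{eq:osc}
\Big|\int_0^1\rho\psi\Big|\le2P\Lambda\delta .
\end{equation}

\begin{lemma}\label{lem:count}
Let $p$ be the density \eqref{eq:density} of at most $L$ piecewise polynomial layers of size $n$ and arbitrary ranks. On any line parallel to a coordinate axis, each set $\{p>t\}$ is, up to finitely many points, a union of at most $(2dn)^{4L^2}$ intervals. For polynomial layers of size $n$ the bound is $(2dn)^{4L}$.
\end{lemma}

\begin{proof}
On each cell of its tensor grid, a layer and the components of its Rosenblatt transport are ratios of polynomials of degree at most $2n$ in each variable. Put $b=2dn$. Substituting a rational curve whose coordinates have degree at most $\Delta$ into such a ratio gives a rational function of degree at most $b\Delta$.

Hence the image of the line under $\{\mathcal T^{(\ell)}\}^{-1}$ is rational of degree at most $b^\ell$ on each of $P_\ell$ parameter intervals, with $P_0=1$. On one of these intervals, each coordinate is either constant or meets a given knot of the next layer at most $b^\ell$ times. Thus $P_{\ell+1}\le b^{\ell+1}P_\ell$ and $P_L\le b^{L(L+1)/2}$. For polynomial layers, $P_L=1$.

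By \eqref{eq:density}, $p$ is rational of degree at most $2b^L$ on each of the final intervals. So $\{p>t\}$ consists of at most $P_L(2b^L+1)\le P_Lb^{L+2}$ intervals.
\end{proof}

The next lemma turns such estimates into lower bounds on \eqref{eq:moment}.

\begin{lemma}\label{lem:test}
Let $\mu$ and $p>0$ be densities, and let $\nu$ be the law of $\omega$ under $\mu$. If a set $B$ with sections $B_\omega$ satisfies $\mu(B)\ge1/2$ and $\int p(B_\omega\mid\omega)\,\nu(\mathrm d\omega)\le\delta$, then $\int\mu^2/p\ge1/(64\delta)$.
\end{lemma}

\begin{proof}
Remove from $B$ the sections with $p(B_\omega\mid\omega)>4\delta$. By Markov's inequality the remaining set $B'$ has $\mu(B')\ge1/4$, and clearly $p(B')\le4\delta$. The Cauchy--Schwarz inequality gives $\mu(B')^2\le p(B')\int\mu^2/p$.
\end{proof}

\subsection{From rounded states to bounded ranks}

When a squared TT is sampled one coordinate at a time, the past enters only through a unit vector in $\R^r$. Rounding this vector to a finite net, a familiar device in filtering, limits the information that the IRT can carry from one coordinate to the next.

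\begin{theorem}\label{thm:upper}
Let $\varphi^{(1)},\dots,\varphi^{(L)}$ be densities whose square roots have TT rank at most $r$, and let $0<\eps<1$. There are layers of rank at most $(6d/\eps)^{2r}$ such that $\Hel(\bar p^{(\ell)},\varphi^{(\ell)})\le\eps$ for every $\ell$.
\end{theorem}

\begin{proof}
Consider one of the densities, $\varphi=g^2$. By the usual orthogonalization \cite{Ose}, we may assume that $\int\mG_k\mG_k^\top$ is the identity matrix for every $k$. Then $\|v\mG_{>k}\|_2=|v|$ for row vectors $v$, and $|v\mG_k(\cdot)|^2$ is a probability density when $|v|=1$.

Put $\eta=\eps/(2d)$ and choose an $\eta$-net of the unit sphere of each $\R^{r_k}$, with at most $(3/\eta)^r$ points. Let $v_0=1$. Let $v_k$ be a net point nearest to the direction of $v_{k-1}\mG_k(x_k)$, or a fixed net point if this vector is zero. The functions
\[
g_k(x)=\Big\{\prod_{j\le k}|v_{j-1}\mG_j(x_j)|\Big\}\,v_k\mG_{>k}(x_{>k})
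\]
satisfy $g_0=g$ and $\|g_k-g_{k-1}\|_2\le\eta$. Hence the density $g_d^2$ is within Hellinger distance $d\eta$ of $\varphi$. The positive density
\[
q(x)=\prod_{k=1}^d\big\{(1-\eta^2)|v_{k-1}\mG_k(x_k)|^2+\eta^2\big\}
\]
is at least $(1-\eta^2)^dg_d^2$, so $\Hel(q,g_d^2)^2\le d\eta^2$. Therefore $\Hel(q,\varphi)\le\eps$.

Construct $q^{(\ell)}$ from $\varphi^{(\ell)}$ in this way, put $q^{(0)}=1$, and define
\[
p^{(\ell)}=\{q^{(\ell)}/q^{(\ell-1)}\}\circ\mathcal Q_{q^{(\ell-1)}} .
\]
Then $\bar p^{(\ell)}=q^{(\ell)}$ by induction. Let $x=\mathcal Q_{q^{(\ell-1)}}(u)$, and let $\sigma_k$ be the pair of states $v_k$ of $q^{(\ell-1)}$ and $q^{(\ell)}$ at $x$. The pair $\sigma_{k-1}$ and the value $u_k$ determine $x_k$, the next pair $\sigma_k$, and the ratio of the two $k$th conditional densities. Let the $k$th core have the square root of this ratio in position $(\sigma_{k-1},\sigma_k)$, and zeros elsewhere in that row. The product of these cores is $\{p^{(\ell)}\}^{1/2}$, and there are at most $(3/\eta)^{2r}$ pairs.
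\end{proof}

The bound does not depend on the number of layers or on the failure probability. It concerns ranks only, and leaves the cores unrestricted. Section~\ref{sec:ex1} shows that an exact first layer admits no such bound, and Section~\ref{sec:ex2} shows that the exponent has the right order.

\section{Example 1: an \emph{a posteriori} rare event on a lattice}\label{sec:ex1}

\subsection{Problem setup}

Let $M$ be an even integer, and let $z(t)=2\{Mt\}-1$, where $\{Mt\}$ is the fractional part. For $0<R<1$, define
\begin{equation}\label{eq:ex1}
\mathcal L(x)=\exp\Big\{\sum_{k=1}^{d-1}z(x_k)s(x_{k+1})\Big\},\qquad
h(x)=-|x_d-\tfrac12|,\qquad h_*=-R/2 .
\end{equation}
Since $|z-s|=1-zs$, this is the likelihood of observing the value zero for each difference $z(x_k)-s(x_{k+1})$ under Laplace noise. Formula \eqref{eq:markov} below shows that the posterior failure probability is exactly $R$, and that $X_{\le k}$ and $X_{\ge k+2}$ are independent under the posterior.

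The square roots of $p^*$ and of all the densities \eqref{eq:bridge} have TT rank at most two. Indeed, index the interior cores by signs $i,j$ and give them the entries $\indi\{s(x_k)=i\}\exp\{\beta_\ell z(x_k)j/2\}$. In particular, the single rank-two layer $(p^*+\tau)/(1+\tau)$ has relative variance at most $\tau$.

We now run the layered method, with $\beta=\beta_1\in(0,1]$ and $\gamma=\gamma_1\in[0,1]$. In this section $f_\gamma$ is regarded as a function of $x_d$.

\begin{assumption}\label{ass:first}
For some $\tau_0\in[0,1/2]$ and $\eps\in[0,1]$, the first layer $q=\bar p^{(1)}$ satisfies
\[
e^{-\eps}\le\frac{q}{(1-\tau_0)\varphi+\tau_0}\le e^{\eps},\qquad
\varphi(x)\propto\tilde f(x_d)\prod_{k=1}^{d-1}w\{z(x_k)s(x_{k+1})\},
\]
where $\varphi$ is a probability density of one of two types.
\begin{itemize}
\item[\rm(E)] Exact cores: $w(t)=e^{\beta t}$ and $\tilde f=f_\gamma$, so that $\varphi=\varphi^{(1)}$.
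\item[\rm(I)] Interpolated cores: $\beta\le1/2$, and $\sqrt w$ and $\tilde f^{1/2}$ are piecewise linear interpolants of $e^{\beta t/2}$ on $[-1,1]$ and of $f_\gamma^{1/2}$ on $[0,1]$. The grids contain the endpoints, and the second is symmetric about $1/2$.
\end{itemize}
\end{assumption}

The main case is $\eps=0$. Type (E) is then the best TT approximation for any rank budget of at least two. Type (I) discretizes its cores, using as few as $\mathcal O(M)$ basis functions per coordinate. The weight $\tau_0$ accounts for the defensive term.

\begin{theorem}\label{thm:chaos}
Fix $\beta\in(0,1]$. For every sufficiently large even $M$ there is $c=c(\beta,M)>0$ with the following property. Suppose Assumption~\ref{ass:first} holds, put $D=\min\{d,\log(1/\eps)\}$, and let $R\ge e^{-cD}$. Let the layers $2,\dots,L$ be chosen in any manner, subject to one of these conditions:
\begin{enumerate}
\item the first layer has type {\rm(E)}, $L=2$, and the second layer has rank at most $e^{cD}$;
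\item they are piecewise polynomial of size $n$, and $L^2\log(2dn)\le cD$;
\item they are polynomial of size $n$, and $L\log(2dn)\le cD$.
\end{enumerate}
Then
\[
1+\var_{\bar p}(p^*/\bar p)\ge c/R .
\]
\end{theorem}

Part 1 places no restriction on the basis, and Parts 2 and 3 place none on the ranks. For example, the lattice experiment of \cite{CDS} uses $\beta_1=10^{-4}$ and $L=13$. With these values, $\gamma_1\le1$ and $\eps=0$, a relative second moment below $c/R$ in \eqref{eq:ex1} requires piecewise polynomial layers of size exponential in $d$. The theorem also covers $\beta=1$ and $\gamma=0$, where one starts from the exact transport to the posterior and only the condition on $x_d$ remains to be imposed.

\subsection{From the first layer to a random interval map}

In both types we have $\beta/2\le(\log w)'\le1$, and the variation of $(\log w)'$ is bounded by an absolute constant. For type (I), this holds because $\sqrt w$ and $2(\sqrt w)'/\beta$ are monotone with values in $[e^{-\beta/2},e^{\beta/2}]$. Rescale $w$ and $\tilde f$ to have mean one. Then $e^{-2}\le w\le e^2$, and $1/2\le\tilde f\le2$ since $\gamma\le1$. Put
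\[
v(t)=\frac{w\{z(t)\}+w\{-z(t)\}}2,\qquad a(t)=\frac{w\{z(t)\}}{2v(t)},\qquad V(t)=\int_0^tv .
\]
We have $w\{z(t)s(t')\}=v(t)\kappa_{a(t)}(t')$. Both $v$ and $\tilde f$ give mass $1/2$ to each half of $[0,1]$. Consequently
\begin{equation}\label{eq:markov}
\varphi(x)=v(x_1)\Big[\prod_{j=2}^{d-1}\kappa_{a(x_{j-1})}(x_j)\,v(x_j)\Big]\kappa_{a(x_{d-1})}(x_d)\,\tilde f(x_d)
\end{equation}
is the factorization of $\varphi$ into conditional densities. The posterior and $p^*$ have the same form, with $w\propto e^t$ and with $\tilde f$ replaced by $1$ and by $f/R$, respectively.

The map $V$ fixes all multiples of $1/M$. By periodicity we may therefore write
\[
a(t)=\theta\{V(t)\},\qquad\theta(y)=\Theta(\{My\}),
\]
where $\Theta$ is increasing and maps $[0,1]$ onto an interval $I\subset(1/9,8/9)$. Its derivative is
\[
\Theta'=2a(1-a)\{(\log w)'(z)+(\log w)'(-z)\}/v .
\]
So $\Theta'$ is bounded, and the supremum and variation of $1/\Theta'$ are bounded in terms of $\beta$ alone. For type (E), $v=\beta\cosh(\beta z)/\sinh\beta$ and $2a=1+\tanh(\beta z)$, which gives
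\begin{equation}\label{eq:Theta}
\Theta(t)=\frac12\Big(1+\frac{\sigma}{\sqrt{1+\sigma^2}}\Big),\qquad\sigma=(2t-1)\sinh\beta .
\end{equation}

Let $u^\circ=\mathcal F_\varphi(x)$. By \eqref{eq:markov}, for $1<j<d$,
\begin{equation}\label{eq:dyn}
V(x_j)=Y\{u_j^\circ,a(x_{j-1})\},\qquad a(x_j)=\Phi_{u_j^\circ}\{a(x_{j-1})\},
\end{equation}
where $\Phi_u(a)=\theta\{Y(u,a)\}$. In the last coordinate, $x_d=1/2$ corresponds to $u_d^\circ=a(x_{d-1})$, and the conditional density is at most $4$. Hence
\begin{equation}\label{eq:fail}
f(x)=1\quad\Longrightarrow\quad|u_d^\circ-a(x_{d-1})|\le2R .
\end{equation}
To hit the failure set, the later layers must thus predict the end point of an orbit of the maps $\Phi_u$.

From now on, $X\sim p^*$, $U=\mathcal F_q(X)$ and $U^\circ=\mathcal F_\varphi(X)$. The next lemma accounts for the differences between $p^*$, $q$ and $\varphi$.

\begin{lemma}\label{lem:basic}
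There are an absolute constant $C_0\ge1$ and $\eta=\eta(\beta)\in(0,1]$ such that:
\begin{enumerate}
\item for $j<d$, the density of $V(X_j)$ and the conditional density of $U_j$ given $U_{<j}$ are at most $C_0$, and the conditional density of $U_d$ given $U_{<d}$ is at most $C_0/R$;
\item $E|U_j-U_j^\circ|\le C_0(\eps+e^{-\eta j})$ for $2\le j\le d$.
\end{enumerate}
\end{lemma}

\begin{proof}
The $j$th conditional density of $(1-\tau_0)\varphi+\tau_0$ is a convex combination of that of $\varphi$ and the constant $1$. The weight of the constant is
\begin{equation}\label{eq:weight}
\frac{\tau_0}{(1-\tau_0)\varphi_{<j}+\tau_0}\le\min(1,\varphi_{<j}^{-1})\le\varphi_{<j}^{-1/2}.
\end{equation}
The $j$th conditional density of $q$ is within a factor $e^{2\eps}$ of this combination. By \eqref{eq:markov}, it is bounded below by an absolute constant. The conditional density of $U_j$ is $p^*(x_j\mid x_{<j})/q(x_j\mid x_{<j})$, and $V'\ge e^{-2}$. Part 1 now follows from the form \eqref{eq:markov} of $p^*$.

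Under $p^*$, the law of $z(X_i)$ given $X_{<i}$ and $s(X_i)$ does not depend on the condition. Hence the variables $Z_i=z(X_i)s(X_{i+1})$, $i<d$, are independent, with density proportional to $e^t$ on $[-1,1]$. Moreover,
\[
\varphi_{<j}(X_{<j})=v(X_{j-1})\prod_{i\le j-2}w(Z_i).
\]
The ratio $e^t/w(t)$ is nondecreasing and $w^{-1/2}$ is decreasing. Chebyshev's association inequality for the density $w/2$ gives
\[
E\{w(Z_i)^{-1/2}\}\le\frac12\int_{-1}^1\sqrt w=1-\frac14\int_{-1}^1(\sqrt w-1)^2\le e^{-\eta},
\]
where $\eta>0$ depends only on $\beta$ because $(\sqrt w)'\ge\beta/(4e)$. Finally, $|U_j-U_j^\circ|$ is at most $e^{2\eps}-1$ plus the weight \eqref{eq:weight}. Taking expectations proves Part 2.
\end{proof}

For a density $\rho$ on $I$, let $|\rho|_\BV$ be the total variation of its extension by zero to $\R$, so that $\sup\rho\le|\rho|_\BV/2$. The following is an inequality of Lasota--Yorke type \cite{LY}. The maps $\Phi_u$ expand only on average over $u$, a situation studied in \cite{Buzzi}.

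\begin{lemma}\label{lem:LY}
There is $C_1=C_1(\beta)$ such that, for $0<u<1$ and every density $\rho$ on $I$,
\[
|(\Phi_u)_\sharp\rho|_\BV\le C_1\Big\{1+\frac{|\rho|_\BV}{M\min(u,1-u)}\Big\}.
\]
If $J$ is a multiple of $M$ and $y$ is uniform on $[i/J,(i+1)/J)$, the density of $\theta(y)$ has variation at most $C_1J$.
\end{lemma}

\begin{proof}
Write $\underline u=\min(u,1-u)$. By \eqref{eq:Y}, $Y(u,\cdot)$ is continuous and strictly decreasing. The function $1/|\partial_aY|$ is at most $2/\underline u$ and has at most two monotone pieces. Hence the pushforward $\rho_1$ of $\rho$ under $Y(u,\cdot)$ satisfies $|\rho_1|_\BV\le5|\rho|_\BV/\underline u$.

The pushforward of $\rho_1$ under $y\mapsto\{My\}$ is $\rho_2(t)=M^{-1}\sum_{i=0}^{M-1}\rho_1\{(i+t)/M\}$. It has mean one, and its variation inside $(0,1)$ is at most $|\rho_1|_\BV/M$. Including the jumps at the endpoints, $|\rho_2|_\BV\le2+3|\rho_1|_\BV/M$.

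Pushing forward under $\Theta$ multiplies the variation by at most a constant depending on $\beta$. This proves the first claim. It also proves the second, where $\{My\}$ has a density of variation $2J/M$.
\end{proof}

\subsection{From the interval map to the variance}

We use only the last $K$ coordinates, with $K$ small enough that the defensive term cannot alter the orbit appreciably. Let $k=d-K$, $\omega=u_{\le k}$ and $\xi=(\xi_1,\dots,\xi_K)=u_{>k}$. The point $\omega$ determines $x_k$ through $\mathcal Q_q$, and we write $a_\omega=a(x_k)$. Define
\[
y(a,\xi_1,\xi_2)=Y\{\xi_2,\Phi_{\xi_1}(a)\}.
\]
Let $\mu$ be the density of $U$, which is the pullback of $p^*$ under the first layer.

\begin{lemma}\label{lem:set}
For all sufficiently large even $M$, there are $c_1\in(0,1/2]$ and $D_0$, depending on $\beta$ and $M$, and $C_2=C_2(\beta)$, such that the following holds. Let $D\ge D_0$, $K=\lfloor c_1D\rfloor$ and $R\ge e^{-K}$. Then there are an even integer $J\ge M^{K/3}$ and a function $F(y,\xi_{\ge3})\in\{0,1\}$ such that:
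\begin{enumerate}
\item the set $B=\{(\omega,\xi):F(y(a_\omega,\xi_1,\xi_2),\xi_{\ge3})=1\}$ has $\mu(B)\ge3/4$;
\item for each $\xi_{\ge3}$, the mean of $F(\cdot,\xi_{\ge3})$ over each cell $[i/J,(i+1)/J)$ is at most $3C_2R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $J=M^{\lfloor(K-3)/2\rfloor}$, which is at least $M^{K/3}$ for $K\ge12$. Put $A_2=\theta(y)$ and $W_2=C_1J$. For $3\le j<K$, put
\[
A_j=\Phi_{\xi_j}(A_{j-1}),\qquad W_j=C_1\Big\{1+\frac{W_{j-1}}{M\min(\xi_j,1-\xi_j)}\Big\}.
\]
With $C_2=24^2C_1$, define
\[
F=\indi\{|\xi_K-A_{K-1}|\le3R\}\,\indi\{W_{K-1}\le C_2\}.
\]
If $y$ is uniform on a cell, Lemma~\ref{lem:LY} shows that the density of $A_{K-1}$ is at most $W_{K-1}/2$. As $W_{K-1}$ does not depend on $y$, Part 2 follows.

Now let $(\omega,\xi)=U$. By Lemma~\ref{lem:basic}, the conditional mean of $\min(\xi_j,1-\xi_j)^{-1/2}$ given the earlier coordinates is at most $3C_0$ for $j<K$. Choose $M$ so large that $3C_0(C_1/M)^{1/2}\le M^{-1/4}\le1/2$. Then
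\[
E(W_j^{1/2})\le C_1^{1/2}+M^{-1/4}E(W_{j-1}^{1/2}),
\]
and hence
\[
E(W_{K-1}^{1/2})\le2C_1^{1/2}+M^{-(K-3)/4}(C_1J)^{1/2}\le3C_1^{1/2}.
\]
So $W_{K-1}\le C_2$ with probability at least $7/8$.

It remains to compare $A_j$ with the orbit \eqref{eq:dyn}. With $A_0=a_\omega$ and $A_1=\Phi_{\xi_1}(A_0)$, the recursion $A_j=\Phi_{\xi_j}(A_{j-1})$ holds for all $1\le j<K$. Since $k\ge d/2$, Lemma~\ref{lem:basic} shows that each of the following events has probability at least $15/16$:
\[
\max_{j>k}|U_j-U_j^\circ|\le\delta:=32C_0Ke^{-\eta D/2},\qquad
\min_{k<j<d}\mathrm{dist}\{V(X_j),M^{-1}\mathbb Z\}>\delta':=\frac1{32C_0MK}.
\]
Let $C_Y\ge1$ be a Lipschitz constant of $Y$ on $[0,1]\times I$ in each variable, and put $\Gamma=2C_Y\max(1,M\sup\Theta')$. Choose $c_1\le1/2$ with $c_1(1+\log\Gamma)\le\eta/4$. For $D$ large we then have $\Gamma^K\delta\le\min(\delta',e^{-K})$.

On the two events, $|A_j-a(X_{k+j})|\le\Gamma^j\delta$ for $0\le j<K$. Indeed, the claim holds for $j=0$, and the claim for $j-1$ gives
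\[
|Y(\xi_j,A_{j-1})-V(X_{k+j})|\le2C_Y\Gamma^{j-1}\delta\le\delta'.
\]
These two points therefore lie in the same period of $\theta$, on which $\theta$ has Lipschitz constant $M\sup\Theta'$. This proves the claim for $j$. Combining it with \eqref{eq:fail} yields $|\xi_K-A_{K-1}|\le2R+\Gamma^K\delta\le3R$, and Part 1 follows.
\end{proof}

Lemma~\ref{lem:set} says that the pullback of $p^*$ oscillates on an exponentially fine scale. This alone does not force high rank, since a function of rank one can oscillate too. We also need the oscillations to be nearly orthogonal for different starting points. The proof is in Appendix~\ref{app:two}.

\begin{lemma}\label{lem:two}
For type {\rm(E)} there are an absolute constant $\alpha>0$ and $C=C(\beta,M)$ such that, for every $J$ and every $\psi:[0,1]\to[-1,1]$ with mean zero on each cell $[i/J,(i+1)/J)$,
\[
\int_{I^2}\Big|\int_{[0,1]^2}\psi\{y(a,\xi_1,\xi_2)\}\,\psi\{y(a',\xi_1,\xi_2)\}\dd\xi_1\dd\xi_2\Big|\dd a\dd a'\le CJ^{-\alpha}.
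\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:chaos}]
For $D$ below any fixed bound, the result follows from $1+\var\ge1$ and $R\ge e^{-cD}$ by decreasing $c$. So we may assume that $D$ is large in terms of $\beta$ and $M$. Take $c\le c_1/8$, so that $cD\le K/4$ and Lemma~\ref{lem:set} applies.

Let $p$ be the density generated by the layers $2,\dots,L$. The change of variables $u=\mathcal F_q(x)$ shows that \eqref{eq:moment} equals $\int\mu^2/p$. Let $\nu$ be the law of $\omega$ under $\mu$. By Lemma~\ref{lem:basic},
\begin{equation}\label{eq:dom}
\mu(\xi\mid\omega)\le C_0^K/R\le\Lambda/4,\qquad\Lambda:=4(eC_0)^K.
\end{equation}
Subtract from $F(y,\xi_{\ge3})$ its mean over the cell containing $y$, and call the result $\psi(y,\xi_{\ge3})$. The kernel $\Psi(\omega,\xi)=\psi\{y(a_\omega,\xi_1,\xi_2),\xi_{\ge3}\}$ satisfies
\begin{equation}\label{eq:split}
|\Psi|\le1,\qquad\indi_B\le3C_2R+\Psi .
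\end{equation}

Consider Part 1. By Lemma~\ref{lem:basic}, the density of $a_\omega$ under $\nu$ is at most $C_0\sup(1/\Theta')$. Apply Lemma~\ref{lem:two} for each fixed $\xi_{\ge3}$ and use \eqref{eq:gram}. This gives $\|\Psi\|\le C(\beta,M)M^{-\alpha K/12}$. Take $\mathcal C$ from Lemma~\ref{lem:rank} and put $B'=B\cap\{\xi\in\mathcal C\}$. Then $\mu(B')\ge1/2$ by \eqref{eq:dom}, and \eqref{eq:split} gives
\begin{equation}\label{eq:final1}
\int p(B'_\omega\mid\omega)\,\nu(\mathrm d\omega)\le3C_2R+C(\beta,M)(2e^K)^{3/2}\Lambda^{1/2}M^{-\alpha K/12}.
\end{equation}

For Parts 2 and 3, put $B'=B\cap\{p(\xi\mid\omega)\le\Lambda\}$. Again $\mu(B')\ge1/2$, by Markov's inequality and \eqref{eq:dom}. Fix all variables except $\xi_2$. Since $J$ is even, the map $\xi_2\mapsto y$ is affine on the preimage of each cell, and that preimage has length at most $2/J$. So $\Psi$ has mean zero on each preimage. By Lemma~\ref{lem:count}, we may apply \eqref{eq:osc} to $\rho=\min\{p(\xi\mid\omega),\Lambda\}$ with $P\le e^K$. Integrating over the remaining variables and using \eqref{eq:split}, we obtain
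\begin{equation}\label{eq:final2}
\int p(B'_\omega\mid\omega)\,\nu(\mathrm d\omega)\le3C_2R+4e^K\Lambda M^{-K/3}.
\end{equation}

The constants $C_0$ and $\alpha$ do not depend on $M$. Thus, for $M$ large and then $D$ large, the last terms of \eqref{eq:final1} and \eqref{eq:final2} are at most $e^{-K}\le R$. Lemma~\ref{lem:test} gives $\int\mu^2/p\ge\{64(3C_2+1)R\}^{-1}$.
\end{proof}

\begin{remark}
In Part 1, $D$ cannot be replaced by $d$ for all $\eps$. Round $z$ to the midpoints of $\lceil2d/\eps\rceil$ equal subintervals of $[-1,1]$. This changes each intermediate density by a factor of at most $e^{\pm\eps}$. For all the rounded densities, the law of $x_k$ given the past depends only on the rounded value of $z(x_{k-1})$. The last step in the proof of Theorem~\ref{thm:upper} therefore reproduces them exactly with layers of rank $\lceil2d/\eps\rceil$. With $\beta_L=1$ and $\gamma_L$ large, the relative second moment is at most $2e^{\eps}$. In this example a less accurate first layer is exponentially better than an exact one.
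\end{remark}

\section{Example 2: an \emph{a priori} rare event with inexact layers}\label{sec:ex2}

\subsection{Problem setup}

We now give an example that no choice of approximations can repair. The earlier layers may be rounded, or chosen with full knowledge of the later densities. We require only that two consecutive compositions are accurate.

\begin{theorem}\label{thm:robust}
There is an absolute constant $r_0$ with the following property. For integers $r_0\le r\le d$, and for $0<\eps\le r^{-6}$ and $0<R<1$, there is an \emph{a priori} problem on $[0,1]^d$, with failure probability at most $R$, such that:
\begin{enumerate}
\item the square roots of $p^*$ and of all densities \eqref{eq:bridge} have TT rank at most $r$;
\item if $1\le\gamma_\ell\le4$, $\gamma_{\ell+1}\ge\gamma_\ell+\eps^{1/6}$, and
\[
\Hel(\bar p^{(\ell)},\varphi^{(\ell)})\le\eps,\qquad\Hel(\bar p^{(\ell+1)},\varphi^{(\ell+1)})\le\eps,
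\]
then layer $\ell+1$ has rank at least $\eps^{-r/80}$.
\end{enumerate}
\end{theorem}

Every geometric schedule with ratio between $2$ and $4$ that starts below $4$ and ends above $4$ contains such a step. This range includes the ratios $10^{1/3}$ and $10^{1/2}$ used in \cite{CDS}. If also $\eps\le1/d$, the bound of Theorem~\ref{thm:upper} is at most $\eps^{-5r}$, so the two theorems match up to the constant in the exponent. Taking $r=d$ and $\eps=d^{-6}$, one layer of rank $d$ gives arbitrarily small variance, whereas following the schedule requires rank $d^{\Omega(d)}$.

To define the problem, put $m=\lfloor r/2\rfloor-2$, $b=\lfloor\eps^{-1/6}\rfloor\ge r$ and $n=4b^3$. Let
\[
\chi(t)=(-1)^{\lfloor nt\rfloor},\qquad G(x)=\prod_{j=1}^m\chi(x_{m+j}).
\]
The coordinate $t=x_{2m+1}$ selects a failure mode:
\[
h_0(x)=\begin{cases}
x_j\,s(x_{m+j}),& (j-1)/(2b)\le t<j/(2b),\quad j=1,\dots,m,\\
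0,& m/(2b)\le t<1/2,\\
G(x),&1/2\le t<3/4,\\
-G(x),&3/4\le t\le1.
\end{cases}
\]
Set $h=h_0$ for $x_d\le R$ and $h=-\log\{4/(R\eps)\}$ otherwise, and take $h_*=0$. Any function of $h$ is a sum of at most $2m+4\le r$ products of univariate functions: two for each $j$, two for $t\ge1/2$, and one for each of the two regions where $h$ is constant. This proves Part 1.

For $\gamma\ge1$, the density proportional to $f_\gamma$ is within $L^1$ distance $\eps$ of
\[
\varphi_\gamma(x)=[1+\tanh\{\gamma h_0(x)/2\}]\,\indi\{x_d\le R\}/R .
\]
Under $\varphi_\gamma$, the block $x_{\le m}$ is uniform. For $0\le j\le m$, the marginal density of $x_{\le m+j}$ is
\begin{equation}\label{eq:Z}
Z_j=1+\frac1{2b}\sum_{i\le j}\tanh(\gamma x_i/2)\,s_i\in[\tfrac12,\tfrac32],\qquad s_i=s(x_{m+i}).
\end{equation}
So the conditional density of $x_{m+j}$ is $\kappa_{a_j}$, where
\begin{equation}\label{eq:aj}
a_j=\frac12+\frac{\tanh(\gamma x_j/2)}{4bZ_{j-1}}\in\Big[\frac12,\frac12+\frac1{2b}\Big].
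\end{equation}
The dependence on $x_j$ is weak, but in the IRT it moves $x_{m+j}$ across many periods of $\chi$.

\subsection{From weak dependence to high rank}

For signs $i$ and $i'$, let $I_{ii'}(a,a')$ be the integral of $\chi\{Y(u,a)\}\chi\{Y(u,a')\}$ over those $u\in[0,1]$ for which $s\{Y(u,a)\}=i$ and $s\{Y(u,a')\}=i'$. In this subsection, $c$ and $C$ denote positive absolute constants. The following estimate is proved in Appendix~\ref{app:wave}.

\begin{lemma}\label{lem:wave}
For distinct $a,a'\in[1/4,3/4]$ we have $|I_{ii'}(a,a')|\le C\{|a-a'|+(n|a-a'|)^{-1}\}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:robust}, Part 2]
Write $\gamma=\gamma_\ell$, $\gamma'=\gamma_{\ell+1}$, $q=\bar p^{(\ell)}$ and $q'=\bar p^{(\ell+1)}$. Then $\|q-\varphi_\gamma\|_1\le4\eps$ and $\|q'-\varphi_{\gamma'}\|_1\le4\eps$. Put $\varrho=\tanh(\gamma/2)$ and $\varrho'=\tanh(\gamma'/2)$. The assumptions give
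\[
\varrho'-\varrho\ge c/b,\qquad\varphi_{\gamma'}\le C\varphi_\gamma,\qquad\eps\le b^{-6}.
\]

\emph{A kernel of small norm.} Given $x_{\le m}$ and $\xi\in[0,1]^{d-m}$, define $a_1,\dots,a_m$ recursively by \eqref{eq:Z} and \eqref{eq:aj}, with $s_j=s\{Y(\xi_j,a_j)\}$. Let $c_0=(1-\varrho)/6$ and
\[
\Psi(x_{\le m},\xi)=\indi\{\xi_{m+1}>1-c_0\}\prod_{j=1}^m\chi\{Y(\xi_j,a_j)\}.
\]
We take $x_{\le m}$ as the row variable, with the uniform measure. For two rows $x_{\le m}$ and $x'_{\le m}$, split the integral over $\xi$ according to the two sequences of signs. Once these are fixed, so are all $a_j$ and $a'_j$, and the integral factorizes. Therefore
\[
\Big|\int\Psi(x_{\le m},\xi)\Psi(x'_{\le m},\xi)\dd\xi\Big|\le\sum_{(s_j),(s'_j)}\ \prod_{j=1}^m|I_{s_js'_j}(a_j,a'_j)| .
\]
For fixed signs, the $j$th factor depends only on $x_{\le j}$ and $x'_{\le j}$. Since $1\le\gamma\le4$, we have $\partial a_j/\partial x_j\ge c/b$. By Lemma~\ref{lem:wave}, the trivial bound $|I_{ii'}|\le1$ and the inequality $\min(1,t)\le\sqrt t$, the integral of the $j$th factor over $x_j$ is at most
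\[
\frac Cb+Cb\int_{-1/b}^{1/b}(n|t|)^{-1/2}\dd t\le\frac Cb .
\]
Integrate over $x_m,\dots,x_1$ in this order and sum over the $4^m$ sign patterns. By \eqref{eq:gram},
\begin{equation}\label{eq:small}
\|\Psi\|\le(C/b)^{m/4}.
\end{equation}

\emph{Correlation with the exact pullback.} For $j\le2m+1$, let $U^\circ_j$ be the $j$th conditional distribution function of $\varphi_\gamma$, evaluated at $X$. These are the only coordinates used by $\Psi$, and
\[
\Psi^\circ:=\Psi(X_{\le m},U^\circ_{>m})=G(X)\,\indi\{U^\circ_{2m+1}>1-c_0\}.
\]
Under $\varphi_\gamma$, the conditional probability of $X_{2m+1}\ge3/4$ is $(1-\varrho G)/(4Z_m)\ge c_0$. Hence $h_0=-G$ wherever $\Psi^\circ\ne0$. Also under $\varphi_\gamma$, the variable $U^\circ_{2m+1}$ is uniform and independent of $G$, and $G$ is a fair sign because $\chi$ has mean zero on each half of $[0,1]$. It follows that
\begin{equation}\label{eq:corr}
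E_{\varphi_{\gamma'}}(\Psi^\circ)=\frac{c_0}2\Big(\frac{1-\varrho'}{1-\varrho}-\frac{1+\varrho'}{1+\varrho}\Big)=-\frac{\varrho'-\varrho}{6(1+\varrho)}\le-\frac cb .
\end{equation}

\emph{Stability under inexact layers.} Let $U=\mathcal F_q(X)$ and $\hat\Psi=\Psi(X_{\le m},U_{>m})$. We use a standard consequence of the triangle inequality: the $L^1$ distance between conditional densities, averaged under one of the two marginals, is at most twice the $L^1$ distance between the joint densities. Thus $|U_j-U_j^\circ|\le\delta_j(X_{<j})$ with $E_{\varphi_\gamma}(\delta_j)\le8\eps$.

For $j=m+i\le2m$, call the $n-1$ discontinuities of $\chi\{Y(\cdot,a_i)\}$ thresholds, where $a_i$ is computed from $X_{<j}$. They include the discontinuity of $s\{Y(\cdot,a_i)\}$. For $j=2m+1$, the only threshold is $1-c_0$. Suppose that for no $j$ a threshold lies between $U_j$ and $U_j^\circ$. By induction, the two recursions then produce the same signs, the same $a_i$ and the same values of $\chi$, so that $\hat\Psi=\Psi^\circ$. Under $\varphi_\gamma$, the variable $U^\circ_j$ is uniform given $X_{<j}$. Hence
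\[
\mathrm{pr}_{\varphi_\gamma}(\hat\Psi\ne\Psi^\circ)\le16n(m+1)\eps\le Cb^{-2}.
\]
A bound of the same form holds under $\varphi_{\gamma'}\le C\varphi_\gamma$.

Let $\tilde q(x)=q'(x_{>m}\mid x_{\le m})$, which is $q'$ with its first marginal replaced by the uniform one. Then $\|\tilde q-\varphi_{\gamma'}\|_1\le8\eps$, and \eqref{eq:corr} gives
\begin{equation}\label{eq:lower}
|E_{\tilde q}(\hat\Psi)|\ge c/b-Cb^{-2}.
\end{equation}

\emph{The rank.} Let layer $\ell+1$ have density $p$ and rank $r'$. Under $\tilde q$, the conditional density of $U_{>m}$ given $X_{\le m}$ is $p(\cdot\mid U_{\le m})$, and $U_{\le m}$ is a bijective function of $X_{\le m}$. So Lemma~\ref{lem:rank} applies, and we take $\Lambda=b^2$.

The event $U_{>m}\notin\mathcal C$ has probability at most $b^{-2}$ under $q$, because $U$ is then uniform. Passing successively from $q$ to $\varphi_\gamma$, $\varphi_{\gamma'}$ and $\tilde q$, it has probability at most $Cb^{-2}$ under $\tilde q$. Together with \eqref{eq:small} and \eqref{eq:lower}, this yields
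\[
(r'+1)^{3/2}\,b\,(C/b)^{m/4}\ge c/b-Cb^{-2}.
\]
Recall that $b\ge r\ge r_0$ and $m\ge(r-5)/2$. For $r_0$ large, we obtain $r'+1\ge cb^{-4/3}(b/C)^{m/6}$, and hence $r'\ge(b+1)^{r/13}\ge\eps^{-r/80}$.
\end{proof}

\section{Future work}

We have shown that low rank of all intermediate densities does not make deep importance sampling efficient. A general complexity theorem must also control how strongly the IRT amplifies changes in early coordinates. A natural hypothesis for Markov models is that the conditional quantile maps contract on average. It would be useful to know whether the compartmental and groundwater posteriors of \cite{CDS} have such a property.

Several questions remain open. Our examples have jumps along coordinate hyperplanes, and we have not proved Theorem~\ref{thm:chaos} for an analytic likelihood. We do not know how many layers of polynomial size suffice to repair a chaotic first layer. Theorem~\ref{thm:robust} requires $\eps$ to be polynomially small in $r$, and the worst-case rank at fixed accuracy is unknown. Finally, the proof of Theorem~\ref{thm:upper} suggests rounding the conditioning state as a practical safeguard, which remains to be tested numerically.

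\appendix

\section{Proof of Lemma~\ref{lem:two}}\label{app:two}

We use two standard results. First, in a semialgebraic family of sets the number of connected components is uniformly bounded, and first-order definitions preserve semialgebraicity \cite[Chapters 2 and 3]{vdD}. Second, for a nonzero polynomial $P$ of degree at most $k$, the set $\{|P|\le\delta\}$ has volume at most $C_P\delta^{1/k}$ in the unit cube \cite{CW}. Constants $C$ below may depend on $\beta$ and $M$.

Write $y=y(a,\xi_1,\xi_2)$ and $y'=y(a',\xi_1,\xi_2)$. By \eqref{eq:Y} and \eqref{eq:Theta}, these functions are semialgebraic. Up to a null set, $I^2\times[0,1]^2$ splits into finitely many open semialgebraic pieces on which the branches of $Y$ and the periods of $\theta$ are fixed. On each piece,
\[
y=i_2+\frac{\xi_2-i_2}{2H(t)},\qquad t=\frac{\xi_1-i_1}{2\tilde a},\qquad H(t)=\frac12\Big(1+\frac{\sigma}{\sqrt{1+\sigma^2}}\Big).
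\]
Here $i_1,i_2\in\{0,1\}$, $\tilde a\in\{a,1-a\}$, and $\sigma$ is a nonconstant real affine function of $t$. There is a corresponding formula for $y'$. Let $\mathcal J$ be the Jacobian determinant of $(\xi_1,\xi_2)\mapsto(y,y')$. It is analytic on each piece.

We claim that $\mathcal J$ does not vanish on any open box. We have $\partial_{\xi_2}y>0$ and
\[
\frac{\partial_{\xi_1}y}{\partial_{\xi_2}y}=-\frac{\xi_2-i_2}{\xi_1-i_1}\,\frac{tH'(t)}{H(t)} .
\]
If $\mathcal J=0$ on a box, this ratio equals the corresponding ratio for $y'$, and so does not depend on $a$. Then $tH'(t)/H(t)$ is constant on an interval. As $H$ is positive and analytic on $\R$, this function is constant on $\R$, and its value at $t=0$ is zero. This would make $H$ constant, a contradiction. Hence $\mathcal J\ne0$ almost everywhere.

Next we bound the set where $\mathcal J$ is small. Since $1/(2H)=1+\sigma^2-\sigma\sqrt{1+\sigma^2}$, the determinant is a linear combination of $1$, the two square roots belonging to $y$ and $y'$, and their product. The coefficients are rational functions of $(a,a',\xi_1,\xi_2)$. Their degrees are bounded by an absolute constant, because $M$, $\beta$ and the period indices enter only as numerical coefficients.

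Taking the product over the four choices of signs of the square roots gives a monic quartic equation for $\mathcal J$ with rational coefficients. Clear the denominators and divide by the highest possible power of $\mathcal J$. We obtain
\[
P_0+P_1\mathcal J+\dots+P_4\mathcal J^4=0
\]
almost everywhere on the piece, where the $P_i$ are polynomials, $P_0\neq0$, and the degrees are at most an absolute constant $k_0$. So $|P_0|\le C|\mathcal J|$ almost everywhere on $\{|\mathcal J|\le1\}$. It follows that $\{|\mathcal J|\le\delta\}$ has volume at most $C\delta^{1/k_0}$ for $0<\delta\le1$.

Fix $(a,a')$ and push forward Lebesgue measure on $\{(\xi_1,\xi_2):|\mathcal J|>\delta\}$ to the variables $(y,y')$. The resulting density $\rho(y,y')$ is the sum of $1/|\mathcal J|$ over the preimages. The preimages are isolated points in a semialgebraic family, so there are at most $C$ of them. Hence $\rho\le C/\delta$, and $\rho$ is semialgebraic in $(a,a',\delta,y,y')$. In particular, its superlevel sets in the variable $y$ consist of at most $C$ intervals, uniformly in all other variables. By \eqref{eq:osc},
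\[
\Big|\iint\rho(y,y')\psi(y)\psi(y')\dd y\dd y'\Big|\le\frac C{\delta J}.
\]
The integral in the lemma is therefore at most $C\delta^{1/k_0}+C/(\delta J)$. Taking $\delta=J^{-1/2}$ gives the result with $\alpha=1/(2k_0)$. \qed

\section{Proof of Lemma~\ref{lem:wave}}\label{app:wave}

If $i\ne i'$, the domain of integration has length at most $|a-a'|$. The substitution $(u,a,a')\mapsto(1-u,1-a,1-a')$ reduces the case $i=i'=-1$ to the case $i=i'=1$.

For that case, let $a<a'$ and $\delta=a'/a-1$, so that $|a-a'|\le\delta\le4|a-a'|\le2$. With $\chi_1(t)=(-1)^{\lfloor t\rfloor}$ and $T=na/(2a')\le n$,
\[
I_{11}(a,a')=\frac{2a'}n\int_0^T\chi_1(t)\chi_1(t+\delta t)\dd t .
\]
On the block $[2j,2j+2]$, the functions $\chi_1(t+\delta t)$ and $\chi_1(t+2j\delta)$ differ on a set of length at most $4\delta$. The block therefore contributes $\Delta(2j\delta)+\mathcal O(\delta)$, where
\[
\Delta(\sigma)=\int_0^2\chi_1(t)\chi_1(t+\sigma)\dd t .
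\]
The function $\Delta$ is Lipschitz and periodic with mean zero, so its primitive is bounded. Comparing the sum over the $j_0\le n$ complete blocks with an integral gives
\[
\sum_{j<j_0}\Delta(2j\delta)=\frac1{2\delta}\int_0^{2j_0\delta}\Delta+\mathcal O(j_0\delta)=\mathcal O(\delta^{-1}+n\delta).
\]
The last, incomplete block contributes at most $2\le4/\delta$. Multiplying by $2a'/n$ completes the proof. \qed

\end{document}
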